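# Separating Quality of Life from Survival by Time Reversal: When a One-Dimensional Estimand Exists under Truncation by Death

Claude

*Autonomous unpublished manuscript*

## Summary

Is there a single number that records a treatment's effect on quality of life (QoL) and is untouched by its effect on survival? We study randomized trials that measure QoL at baseline and at one landmark time. Suppose that the QoL dynamics satisfy detailed balance, as time-homogeneous scalar diffusions and birth–death chains do. Suppose also that the probability of surviving a health history is unchanged when the history is run backwards. This allows each treatment an arbitrary time-homogeneous hazard, depending on unobserved current health and on an independent frailty. Then the odds that a survivor moved from $x$ to $y$, rather than from $y$ to $x$, do not depend on mortality, and they yield such an estimand exactly.

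For finite-state Markov models with two-way transitions and frailty we prove converses, which hold even when death times are recorded. The odds are free of mortality if and only if detailed balance holds. Under detailed balance, every identified parameter of the QoL dynamics is a function of them. Every continuous identified parameter is constant if detailed balance is dropped and the transition graph is 2-connected, or if the hazard may vary jointly with time and QoL. Under positivity and rate conditions, we also give an efficient debiased estimator that uses no survival or censoring regression.

## 1 Introduction

A treatment that keeps frail patients alive can lower the average QoL of survivors without changing the QoL of anyone. For this reason Martinussen et al. (2026) recommend reporting survival together with the joint distribution of QoL and survival. They suggest that a one-dimensional summary may be impossible without strong assumptions. This raises a mathematical question: under which conditions on health and death does a trial identify an effect on QoL alone, and what is that effect?

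Existing answers are of several kinds. Comparisons among survivors (Kurland & Heagerty, 2005) involve different populations in the two arms (Rubin, 2006). Joint models (Wulfsohn & Tsiatis, 1997) specify how the hazard depends on the marker. Multistate likelihoods for panel data (Kalbfleisch & Lawless, 1985) require death to be part of the Markov model, which excludes frailty. The survivor average causal effect can be bounded (Zhang & Rubin, 2003), or identified from a substitution variable (Ding et al., 2011; Wang et al., 2017). Separable effects require that measured variables account for the dependence between QoL and death (Stensrud et al., 2023). Zhao et al. (2026) extend the last two approaches to longitudinal estimands, and Baklicharov et al. (2025) compare pairs of patients at their last common visit.

The approach taken here uses a symmetry. A patient who improves from $x$ to $y$, and a patient who follows the same path backwards, spend the same time in every health state. If risk depends on current health, they are equally likely to survive. Under detailed balance this cancellation persists when only the endpoints of the path are seen. Theorem 2.1 turns it into an identification result. It does not use monotonicity, principal ignorability or a substitution variable.

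The main result, Theorem 3.1, shows that for Markov multistate models this is the only feature of the QoL dynamics that can be identified. It also shows that no continuous parameter is identified once detailed balance (on a 2-connected transition graph) or time symmetry of the hazard is given up. The suggested impossibility is therefore false for a homogeneous chain that moves up and down one level at a time, with hazards as above. It becomes true when jumps of two levels, with unrestricted intensities, are also allowed.

The symmetry itself is classical. Reversibility is preserved by killing, and the likelihood ratio between a path and its reversal is the subject of fluctuation theorems (Crooks, 1999). The resulting two-way tables are quasi-symmetric (Caussinus, 1965; McCullagh, 1982). The closest uses of symmetry against selection that we know are in econometrics (Kyriazidou, 1997; Chabé-Ferret, 2015). The commutation identity in our proofs is related to the moment conditions of Hansen & Scheinkman (1995). To our knowledge, the use of time reversal to remove truncation by death and the converse results are new. All proofs are in the Supplementary Material.

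## 2 Quantifying the treatment effect on QoL alone

### 2.1 Preliminaries

Let $A\in\{0,1\}$ be a randomized treatment and $T$ the time of death. Let $Y_s$ be QoL at time $s$, with values in a finite set or an interval $E$. Integrals over $E$ use counting or Lebesgue measure. QoL is measured at baseline, where it has density $\nu>0$, and at a landmark time $t$. The indicator $R$ equals one if the patient is alive and $Y_t$ is recorded. We observe $O=(A,Y_0,R,RY_t,V)$, where $V$ is any information recorded when $R=0$, such as the time of death.

Let $\omega$ be the health history on $[0,t]$. It contains the QoL path and may contain unmeasured components. Its time reversal $\bar\omega$ has QoL endpoints $(Y_t,Y_0)$. Write $\mu_a$ for the law of $\omega$ under treatment $a$ when the dynamics of living patients are run without killing, and $\bar\mu_a$ for the law of $\bar\omega$. In a Markov model, $\mu_a$ only encodes the transition intensities of the living, so no QoL is assigned to the dead. We assume that $(Y_0,Y_t)$ has a positive density under $\mu_a$.

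Death and dropout enter through
$$w_a(\omega)=P(R=1\mid \omega,A=a).$$
The data identify the sub-density $f_a(x,y)$ of $(Y_0,Y_t)$ on $\{R=1\}$ in arm $a$. All of this may be read conditionally on baseline covariates.

### 2.2 Binary marker

Consider the illness–death model with recovery, with states 0 (poor QoL) and 1 (good QoL). Let $Q$ be the generator of the QoL transitions, with intensities $q(0,1)$ and $q(1,0)$. Let $\kappa(0),\kappa(1)$ be the death hazards. The matrix of probabilities $P(T>t,Y_t=y\mid Y_0=x)$ is
$$\exp\{t(Q-\operatorname{diag}\kappa)\}.$$
By the Cayley–Hamilton theorem, its off-diagonal entries are $q(0,1)$ and $q(1,0)$ times a common factor. Their ratio does not involve $\kappa$, even after averaging over a frailty. Hence
$$\frac{f_1(0,1)/f_1(1,0)}{f_0(0,1)/f_0(1,0)}=\frac{q_1(0,1)/q_1(1,0)}{q_0(0,1)/q_0(1,0)}.$$
The left side is the odds ratio of improving versus worsening among survivors. The right side involves only the QoL dynamics.

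### 2.3 Real-valued marker

The general result uses two conditions, for $a=0,1$.

**(D)** The laws $\mu_a$ and $\bar\mu_a$ are equivalent, and $d\mu_a/d\bar\mu_a=\exp\{\ell_a(Y_0,Y_t)\}$ for some function $\ell_a$.

**(S)** $w_a(\bar\omega)=w_a(\omega)$ for all $\omega$.

Condition (D) says that the endpoints carry all the information about the direction of time. The effect on QoL is measured by $\Psi=\ell_1-\ell_0$, which depends only on $(\mu_0,\mu_1)$ and vanishes when $\mu_0=\mu_1$.

**Theorem 2.1.** *Assume (D).*

*(a) Under (S), $f_a(x,y)=e^{\ell_a(x,y)}f_a(y,x)$ almost everywhere. Hence, where $f_0f_1>0$,*
$$\Psi(x,y)=\log\frac{f_1(x,y)\,f_0(y,x)}{f_1(y,x)\,f_0(x,y)}.\tag{1}$$

*(b) If (S) is replaced by $w_a(\bar\omega)\le e^{\Gamma_a}w_a(\omega)$ for all $\omega$, the two sides of (1) differ by at most $\Gamma_0+\Gamma_1$.*

*(c) Let $\mu_a'$ also satisfy (D), with the same $\nu$ and $\ell_a$. Then there are positive $w_a,w_a'$ satisfying (S) under which $\mu_a$ and $\mu_a'$ give the same law of $(Y_0,R,RY_t)$.*

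**Remarks**

(i) Condition (S) holds when the hazard is
$$\alpha_a(s,U)+\kappa_a(\omega_s,U),\tag{2}$$
where $\alpha_a,\kappa_a$ are arbitrary and the frailty $U$ is independent of $\omega$. It also holds when death occurs as $\int_0^s\kappa_a(\omega_u)\,du$ reaches an independent threshold with any distribution, as in accelerated failure time models. Dropout of either form is covered too, even when driven by unobserved QoL. A further positive factor in $w_a$ cancels from (1) if it depends only on $(Y_0,Y_t)$ and is common to both arms.

(ii) Suppose that QoL is a homogeneous Markov process satisfying detailed balance with respect to a density $m_a>0$, not necessarily integrable. Then $(m_a/\nu)(Y_0)\,d\mu_a$ is invariant under reversal. So (D) holds with
$$\ell_a(x,y)=g_a(y)-g_a(x),\tag{3}$$
where $g_a=\log(m_a/\nu)$. Thus $\Psi(x,y)=\psi(y)-\psi(x)$ with $\psi=g_1-g_0$. The process need not start in equilibrium.

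For a birth–death chain, $m_a(x+1)/m_a(x)=q_a(x,x+1)/q_a(x+1,x)$. For a regular, non-explosive diffusion $dY_s=b_a(Y_s)\,ds+\sigma(Y_s)\,dW_s$, the speed density $m_a=\sigma^{-2}\exp\int 2b_a/\sigma^2$ satisfies detailed balance (Itô & McKean, 1965, §4.11). Therefore
$$\psi'=2(b_1-b_0)/\sigma^2.$$

(iii) Suppose that the two diffusions on the real line have Lipschitz coefficients and share their starting point and noise. If $\psi'\ge0$, treatment weakly raises the QoL of every patient while alive under both treatments (Karatzas & Shreve, 1991, Prop. 5.2.18). If $\sigma$ and the drifts are constant, $(\log m_a)'=2b_a/\sigma^2$. The slope ratio $b_1/b_0$ is then identified when $b_0\neq0$. If $\sigma$ is also known, so is the survivor average causal effect $(b_1-b_0)t=\sigma^2t\psi'/2$.

(iv) Some unmeasured common causes of QoL and death are allowed. Let a time-constant variable $H$, included in $\omega$, affect both the hazard and the intensities of a birth–death chain arbitrarily. Suppose that untreated patients are in their own equilibrium given $H$, and that they enter the trial with a probability $r(Y_0)>0$. Suppose that treatment multiplies each ratio $q(x,x+1)/q(x+1,x)$ by $e^{\psi(x+1)-\psi(x)}$, for every value of $H$. Then (3) holds with $g_a=a\psi-\log r$.

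(v) For a general hazard $h_a(s,\omega_s)$, pairing the times $s$ and $t-s$ shows that part (b) applies with
$$\Gamma_a=\int_0^{t/2}\operatorname{osc}_z\{h_a(s,z)-h_a(t-s,z)\}\,ds,$$
where $\operatorname{osc}$ is the supremum minus the infimum. Only an interaction between time and health causes bias.

(vi) On a finite scale there is an exact test of $\Psi=0$. For each $x<y$, classify the observed patients with endpoints $\{x,y\}$ by arm and by direction of change. Under (D), (S) and the null, these $2\times2$ tables are independent and hypergeometric given their margins. For a binary marker this is the test of Gart (1969).

## 3 Existence and uniqueness of a one-dimensional estimand

Theorem 2.1(c) uses every symmetric function $w_a$. We now ask whether more can be learned when the hazard is known to have the form (2) and exact death times are available.

Let $E=\{1,\dots,d\}$ with $d\ge2$, and let $G$ be a connected graph on $E$. Let $\mathcal Q$ be the set of generators with $q(x,y)>0$ exactly when $\{x,y\}$ is an edge. In arm $a$, QoL is a Markov chain with generator $Q_a\in\mathcal Q$.

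A *mechanism* is a hazard $\alpha(s,U)+\kappa(Y_s,U)$, with $U$ independent of the chain, $\kappa\ge0$ finite and $\alpha\ge0$ integrable in $s$. The arms may have different mechanisms. There is no dropout, and $T\wedge t$ is observed. The *table* of an arm is the positive matrix
$$M(x,y)=P(T>t,Y_t=y\mid Y_0=x).$$
A parameter $\theta(Q_0,Q_1)$ is *identified* if any two choices of generators and mechanisms with the same observed law give it the same value.

A cycle of $G$ is *balanced* if the product of the intensities along it is the same in both directions. Detailed balance means that $m(x)q(x,y)=m(y)q(y,x)$ for a positive probability vector $m$. It holds exactly when all cycles are balanced (Kelly, 1979, Ch. 1). Call $Q$ *unbalanced* if no cycle is balanced, which is true of almost every $Q\in\mathcal Q$. The graph is *2-connected* if $d\ge3$ and it stays connected after any one vertex is removed.

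**Theorem 3.1.**

*(a) For $Q\in\mathcal Q$, the ratios $M(x,y)/M(y,x)$ are the same under all mechanisms if and only if $Q$ satisfies detailed balance. They then equal $m(y)/m(x)$.*

*(b) In the model where $Q_0$ and $Q_1$ satisfy detailed balance, a parameter is identified if and only if it is a function of $(m_0,m_1)$.*

*(c) If $G$ is 2-connected and $Q_0,Q_1$ range over $\mathcal Q$, every continuous identified parameter is constant. Moreover, for every unbalanced $Q$ and $\varepsilon>0$, there are two mechanisms, one for each arm, and a neighbourhood $\mathcal N$ of $Q$ with the following property. For all $Q_0,Q_1\in\mathcal N$, mortality by time $t$ is below $\varepsilon$ in both arms, and the data have exactly the law of a trial in which treatment changes nobody's QoL.*

*(d) If $\kappa$ may also depend on $s$, every identified parameter is constant, whether or not detailed balance is imposed.*

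**Remarks**

(i) A scale that moves one level at a time has no cycles, so (b) applies to all of $\mathcal Q$. Allowing jumps of two levels makes $G$ 2-connected. So does tracking two QoL domains that each move by single steps. In these cases (c) applies unless detailed balance is assumed.

(ii) The second statement in (c) needs no continuity. Any estimand that vanishes whenever treatment acts only on survival also vanishes at all the alternatives described there. No valid test has power above its level against them, at any sample size.

(iii) Every table satisfies
$$\sum_{y\ne x}\{M(x,y)q(y,x)-M(y,x)q(x,y)\}=0,\qquad x\in E,\tag{4}$$
with or without detailed balance. The proof shows that in case (c), for unbalanced $Q$, these are the only linear relations shared by all tables.

## 4 Debiased learning and large sample results

Assume (S), and (D) in the form (3). For a bounded function $c$ with $\int c=0$, define the one-dimensional estimand
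$$\theta=\int c(y)\psi(y)\,dy.$$
For a binary marker, $c=(-1,1)$ gives the log odds ratio of Section 2.2. For a diffusion, let $k$ be a smooth probability density vanishing at the ends of $E$. Then $c=-k'$ gives $\theta=\int 2k(b_1-b_0)/\sigma^2$.

Suppose that $E$ has finite measure and that $f_0,f_1$ are bounded away from zero and infinity. Let $e_a=P(A=a)\in(0,1)$ be known. Define
$$J_a(x,y)=\frac{f_a(x,y)f_a(y,x)}{f_a(x,y)+f_a(y,x)},\qquad \mathcal L_au(x)=\int J_a(x,y)\{u(x)-u(y)\}\,dy.$$
Write $\Delta u=u(Y_t)-u(Y_0)$, and normalize $g_a$ to have integral zero.

**Theorem 4.1.** *Under these conditions, $\mathcal L_a\phi_a=c$ has a unique solution in $L_2$ with integral zero, and this solution is bounded. Consider the model for $O$ restricted only by randomization and by $\log\{f_a(x,y)/f_a(y,x)\}=g_a(y)-g_a(x)$. The efficient influence function of $\theta$ in this model is*
$$D=\frac{2A-1}{e_A}\Big\{R\,\Delta\phi_A\operatorname{expit}(-\Delta g_A)+h(Y_0)\Big\},\qquad h=c/\nu.$$

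Split $n$ independent observations into a fixed number of equal folds (Chernozhukov et al., 2018). For each fold, estimate $(g_a,\phi_a,h)$ on the other folds and substitute the estimates into $D$ to obtain $\hat D$. Add the fold average of $\hat D$ to $\int c(\hat g_1-\hat g_0)$. Let $\hat\theta$ be the average of the results over folds.

**Theorem 4.2.** *Assume the conditions of Theorem 4.1. Suppose that $\hat g_a,\hat\phi_a,\hat h$ are uniformly bounded and consistent in the norm $\|\cdot\|$ of $L_2(\nu)$, and that*
$$\|\hat g_a-g_a\|\big(\|\hat g_a-g_a\|+\|\hat\phi_a-\phi_a\|\big)=o_p(n^{-1/2}),\qquad a=0,1.$$
*Then $\hat\theta-\theta=n^{-1}\sum_iD(O_i)+o_p(n^{-1/2})$. Thus $n^{1/2}(\hat\theta-\theta)$ converges to $N(0,ED^2)$, and the sample variance of $\hat D$ is consistent for $ED^2$.*

**Remarks**

(i) All nuisance functions have a single argument. The function $g_a$ can be fitted by a Bradley–Terry logistic regression of the direction of change on the two endpoints. Mortality and dropout enter only through $\phi_a$, which affects the variance but not the estimand.

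(ii) On a finite scale, estimators computed from the cell frequencies converge at rate $n^{-1/2}$, so the rate condition holds.

## 5 Numerical illustration

Take the model of Section 2.2 with $t=1$, $\nu=(0.8,0.2)$ and $q(0,1)=q(1,0)=1$ in both arms. Treatment therefore has no effect on QoL. Under control the death hazard is 1.5 in the poor state and zero in the good state. Under treatment nobody dies. The following population values come from the matrix exponential.

| Quantity | Control | Treatment |
|---|---|---|
| $P(T>t)$ | 0.451 | 1 |
| $P(T>t,Y_t=1)$ | 0.277 | 0.459 |
| $P(Y_t=1\mid T>t)$ | 0.615 | 0.459 |
| $P(Y_t=1\mid T>t,Y_0=0)$ | 0.580 | 0.432 |
| $E(Y_t-Y_0\mid T>t)$ | 0.297 | 0.259 |
| $f_a(0,1)/f_a(1,0)$ | 4 | 4 |

The joint probability rises because of the survival benefit. The three comparisons among survivors all suggest harm, including the two that use the baseline value. The odds of improving versus worsening are unchanged.

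## 6 Concluding remarks

The estimand $\theta$ deliberately carries no information about survival, so it should be reported alongside the survival contrast. Its validity rests on (D) and (S). These conditions can be checked in part, since (3) restricts the observed table when there are at least three levels.

Several cases are not covered. A proportional hazards model in current QoL with a changing baseline hazard generally violates (S), and then only the bound in Theorem 2.1(b) applies. Measurement error in QoL can violate (D). Theorem 3.1 concerns finite scales and one follow-up measurement, and further visits may identify more. It also leaves open what is identified without detailed balance when the graph has both a cycle and a cut vertex.

## References

Baklicharov, G. et al. (2025). Robust evaluation of treatment effects in longitudinal studies with truncation by death or other intercurrent events. arXiv:2509.10067.

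Caussinus, H. (1965). Contribution à l'analyse statistique des tableaux de corrélation. *Ann. Fac. Sci. Univ. Toulouse* 29, 77–183.

Chabé-Ferret, S. (2015). Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes. *J. Econometrics* 185, 110–123.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Crooks, G. E. (1999). Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E* 60, 2721–2726.

Ding, P., Geng, Z., Yan, W. & Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. *J. Am. Statist. Assoc.* 106, 1578–1591.

Gart, J. J. (1969). An exact test for comparing matched proportions in crossover designs. *Biometrika* 56, 75–80.

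Hansen, L. P. & Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 767–804.

Itô, K. & McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Kalbfleisch, J. D. & Lawless, J. F. (1985). The analysis of panel data under a Markov assumption. *J. Am. Statist. Assoc.* 80, 863–871.

Karatzas, I. & Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Kurland, B. F. & Heagerty, P. J. (2005). Directly parameterized regression conditioning on being alive. *Biostatistics* 6, 241–258.

Kyriazidou, E. (1997). Estimation of a panel data sample selection model. *Econometrica* 65, 1335–1364.

Martinussen, T., Holst, K. K., Pipper, C. B. & Andersen, P. K. (2026). A joint QoL–survival framework with debiased estimation under truncation by death. arXiv:2602.09537.

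McCullagh, P. (1982). Some applications of quasisymmetry. *Biometrika* 69, 303–308.

Rubin, D. B. (2006). Causal inference through potential outcomes and principal stratification. *Statist. Sci.* 21, 299–309.

Stensrud, M. J. et al. (2023). Conditional separable effects. *J. Am. Statist. Assoc.* 118, 2671–2683.

Wang, L., Zhou, X.-H. & Richardson, T. S. (2017). Identification and estimation of causal effects with outcomes truncated by death. *Biometrika* 104, 597–612.

Wulfsohn, M. S. & Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. *Biometrics* 53, 330–339.

Zhang, J. L. & Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *J. Educ. Behav. Statist.* 28, 353–368.

Zhao, R., Stensrud, M. & Wang, L. (2026). Causal inference for all: marginal estimands for outcomes truncated by death. arXiv:2607.00222.

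## Supplementary Material

### Proof of Theorem 2.1

Drop the index $a$. For measurable $u\ge0$, condition (D) gives
$$\iint uf=\int u(Y_0,Y_t)e^{\ell(Y_0,Y_t)}w\,d\bar\mu=\int u(Y_t,Y_0)e^{\ell(Y_t,Y_0)}w(\bar\omega)\,d\mu(\omega).$$
Under (S), the last expression is $\iint u(x,y)e^{\ell(x,y)}f(y,x)\,dx\,dy$. This proves (a). Under the assumption of (b), it lies within a factor $e^{\pm\Gamma}$ of that integral, which proves (b).

For (c), let $p,p'$ be the densities of $(Y_0,Y_t)$ under $\mu,\mu'$. Part (a) with $w=1$ shows that $p'/p$ is symmetric. Take $w=\min(1,p'/p)$ and $w'=\min(1,p/p')$, evaluated at $(Y_0,Y_t)$. Both satisfy (S), and both observed sub-densities equal $\min(p,p')$. $\square$

### Three lemmas for Theorem 3.1

Let $K_Q^\kappa(s)$ be the matrix with entries
$$E_x\Big[\exp\Big\{-\int_0^s\kappa(u,Y_u)\,du\Big\};\,Y_s=y\Big].$$
For time-constant $\kappa$ it equals $\exp\{s(Q-\operatorname{diag}\kappa)\}$. Let $\mathcal V(Q)$ be the linear span of the matrices $K_Q^\kappa(t)$ over time-constant $\kappa\ge0$. It is also the span of all tables.

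For $S\subseteq E$, let $Q_S$ be the principal submatrix of $Q$. Let $\kappa$ tend to infinity outside $S$. By dominated convergence, $\mathcal V(Q)$ contains
$$M^{S,\kappa}=\exp\{t(Q_S-\operatorname{diag}\kappa)\},$$
extended by zeros.

For a matrix $M$ and $x\neq y$, put
$$F_{M,Q}(x,y)=M(x,y)q(y,x)-M(y,x)q(x,y).$$
For a path or cycle $\gamma$, let $q(\gamma)$ be the product of its intensities and $\bar\gamma$ its reversal. It is *induced* if it has no chord in $G$. We use one elementary fact. An antisymmetric function on edges that sums to zero around every induced cycle has the form $u(x)-u(y)$. Indeed, splitting along chords shows that it sums to zero around every cycle.

**Lemma S1.** *Let $\gamma$ be an induced cycle with vertex set $S$. There are $\kappa$ and $\beta>0$ such that $M=M^{S,\kappa}$ satisfies $F_{M,Q}(x,y)=\beta\{q(\bar\gamma)-q(\gamma)\}$ for every step $(x,y)$ of $\gamma$.*

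*Proof.* Let $k=|S|$ and $N=Q_S-\operatorname{diag}\kappa$. Choose the values of $\kappa$ so far apart that the Gershgorin discs of $N$ are disjoint. The eigenvalues of $N$ are then real and distinct.

Thus $e^{tN}=\sum_{j<k}\beta_jN^j$, where the polynomial interpolates $z\mapsto e^{tz}$ at the eigenvalues. Its leading coefficient $\beta=\beta_{k-1}$ is a divided difference of $e^{tz}$ at real points, and so is positive.

The entry $N^j(x,y)$ is a sum over walks of $j$ steps from $x$ to $y$, where a step may stay in place. For $j<k$, the net displacement around the cycle is either $1$ or $-(k-1)$. In the first case, the walk crosses $(x,y)$ once more than $(y,x)$, and every other edge equally often in both directions. Its weight times $q(y,x)$ then equals the weight of its reversal times $q(x,y)$. Such walks cancel in $F_{N^j,Q}(x,y)$.

The second case occurs only for $j=k-1$, and only for the path going the long way round. That path and its reversal contribute $q(\bar\gamma)-q(\gamma)$. $\square$

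**Lemma S2.** *(i) Under detailed balance, $\mathcal V(Q)$ is the space of matrices with $m(x)M(x,y)=m(y)M(y,x)$ for all $x,y$.*

*(ii) If $G$ is 2-connected and $Q$ is unbalanced, $\mathcal V(Q)$ is the space of matrices satisfying (4). It has dimension $d^2-d+1$.*

*Proof.* Put $N=Q-\operatorname{diag}\kappa$. Under detailed balance, $\operatorname{diag}(m)N^j$ is symmetric for every $j$. For any $Q$, the left side of (4) at $M=e^{tN}$ is the $(x,x)$ entry of $MN-NM=0$. So $\mathcal V(Q)$ is contained in the stated space in both cases.

Conversely, let $Z$ satisfy $\langle Z,M\rangle=\sum_{x,y}Z(x,y)M(x,y)=0$ for all $M\in\mathcal V(Q)$. We show that $Z$ is orthogonal to the stated space. Taking $S=\{x\}$ gives $Z(x,x)=0$. We claim that every induced path $\gamma$ from $x$ to $y$ satisfies
$$Z(x,y)q(\gamma)+Z(y,x)q(\bar\gamma)=0.\tag{5}$$

Use induction on the length of $\gamma$. Let $S$ be its vertex set and $M=M^{S,0}$. The matrix $Q_S$ is irreducible and tridiagonal, hence diagonally similar to a symmetric matrix. So $M$ is positive on $S\times S$, and
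$$M(x',y')/M(y',x')=q(\gamma')/q(\bar\gamma')$$
for each subpath $\gamma'$ from $x'$ to $y'$. The pair $\{x',y'\}$ therefore contributes to $\langle Z,M\rangle$ a positive multiple of the left side of (5) for $\gamma'$. Proper subpaths contribute zero by induction. Since $\langle Z,M\rangle=0$, equation (5) follows.

For (i), apply (5) to shortest paths, which are induced. This gives $Z(x,y)m(y)+Z(y,x)m(x)=0$ for all $x,y$, which is the required orthogonality.

For (ii), let $x,y$ be distinct and non-adjacent. By Menger's theorem they are joined by two internally disjoint paths. Shortening each along its chords makes both induced. Their union is a cycle, which is not balanced. The two equations (5) are therefore linearly independent, and $Z(x,y)=Z(y,x)=0$.

On edges, (5) says that $z(x,y)=Z(x,y)/q(y,x)$ is antisymmetric. Hence, summing over ordered adjacent pairs,
$$\langle Z,M\rangle=\tfrac12\sum z(x,y)F_{M,Q}(x,y).$$
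Apply this to the matrices of Lemma S1. Since no cycle is balanced, $z$ sums to zero around every induced cycle. So $z(x,y)=u(x)-u(y)$ for some $u$, and
$$\langle Z,M\rangle=\sum_xu(x)\sum_{y\ne x}F_{M,Q}(x,y).$$
This vanishes whenever (4) holds. Such matrices $Z$ form a space of dimension $d-1$, since $G$ is connected. $\square$

The last lemma passes from tables to the full observed law, including death times. Given $\kappa_1,\dots,\kappa_r$ and a positive vector $p$ with $\bar p=\sum_jp_j<1$, define a mechanism $H_p$ as follows. The frailty takes the value $j$ with probability $p_j/\bar p$, and the hazard is then $-t^{-1}\log\bar p+\kappa_j$. The table of $(Q,H_p)$ is $\sum_jp_jK_Q^{\kappa_j}(t)$.

**Lemma S3.** *Let $\dim\mathcal V$ be constant on $\mathcal U\subseteq\mathcal Q$, and let $Q\in\mathcal U$. There are $\kappa_1=0,\kappa_2,\dots,\kappa_r$, with the matrices $K_Q^{\kappa_j}(t)$ spanning $\mathcal V(Q)$, such that the following holds for every $p$. Suppose that $Q',Q''\in\mathcal U$ are sufficiently close to $Q$ and that the table of $(Q',H_p)$ lies in $\mathcal V(Q'')$. Then $Q''$, with some mechanism, gives the same observed law as $(Q',H_p)$.*

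*The same holds if smooth time-dependent $\kappa$ are admitted, both in the mechanisms and in the definition of $\mathcal V$.*

*Proof.* Let $v_1(s),\dots,v_r(s)$ be positive, continuously differentiable functions with negative derivatives and $\sum_jv_j(0)=1$. They define a mechanism with frailty probabilities $v_j(0)$ and hazards $-(\log v_j)'+\kappa_j$. Its observed law is determined by the table and by the survival curves given $Y_0$, which are
$$\sum_jv_j(t)K_Q^{\kappa_j}(t)\qquad\text{and}\qquad\sum_jv_j(s)K_Q^{\kappa_j}(s)\mathbf 1,\quad 0\le s\le t.$$
The mechanism $H_p$ corresponds to $v(s)=p\,\bar p^{\,s/t-1}$.

For $s>0$, define an invertible linear map on $\mathbb R^d$ by
$$L_sz=\big(z_1,(z_2-z_1)/s,\dots,(z_d-z_1)/s\big).$$
Because $K_Q^\kappa(0)\mathbf 1=\mathbf 1$, the vector $L_sK_Q^\kappa(s)\mathbf 1$ extends smoothly in $(s,Q)$ to $s=0$. For time-constant $\kappa$, its value there is $(1,\kappa(1)-\kappa(2),\dots,\kappa(1)-\kappa(d))$.

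For each $s\in[0,t]$, these vectors span $\mathbb R^d$ as $\kappa$ varies. This is clear at $s=0$. For $s>0$, let $\kappa$ tend to infinity outside one state at a time. By compactness, finitely many $\kappa$ suffice for all $s$. Add $\kappa_1=0$ and enough further functions to span $\mathcal V(Q)$. Let $B(s,Q)$ be the $d\times r$ matrix with columns $L_sK_Q^{\kappa_j}(s)\mathbf 1$. It has rank $d$ for all $s\in[0,t]$, and this remains true for generators near $Q$.

Choose indices $j$ whose matrices form a basis of $\mathcal V(Q)$. For $Q''\in\mathcal U$ near $Q$, the corresponding matrices remain independent, so they form a basis of $\mathcal V(Q'')$. The difference between the tables of $(Q',H_p)$ and $(Q'',H_p)$ lies in $\mathcal V(Q'')$. It can therefore be written as $\sum_j\delta_jK_{Q''}^{\kappa_j}(t)$, with $\delta\to0$ as $Q',Q''\to Q$. Define
$$\rho(s)=B(s,Q')v(s)-B(s,Q'')\{v(s)+\delta\},$$
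$$\tilde v(s)=v(s)+\delta+\big\{B^{\mathsf T}(BB^{\mathsf T})^{-1}\big\}(s,Q'')\,\rho(s).$$

By the choice of $\delta$, the weights $v(t)+\delta$ reproduce the table of $(Q',H_p)$, and hence its row sums. So $\rho(t)=0$, and $\tilde v$ reproduces the table. Also $B(s,Q'')\tilde v(s)=B(s,Q')v(s)$ for all $s$, so the survival curves agree. The first row of this equation at $s=0$ gives $\sum_j\tilde v_j(0)=1$. Finally, $\tilde v\to v$ in $C^1[0,t]$ as $Q',Q''\to Q$. Its components are therefore eventually positive with negative derivatives, and $\tilde v$ defines the required mechanism. $\square$

### Proof of Theorem 3.1

Write $Q\sim Q'$ if the two generators can produce the same observed law in one arm. An identified parameter does not change when either argument is replaced by a $\sim$-related generator.

*(a)* Sufficiency follows from Lemma S2(i). Conversely, suppose that the ratios are constant. Each linear relation $M(x,y)=\mathrm{const}\cdot M(y,x)$ then holds throughout $\mathcal V(Q)$. For an edge, the matrix $M^{\{x,y\},0}$ shows that the constant is $q(x,y)/q(y,x)$. So $F_{M,Q}=0$ for all $M\in\mathcal V(Q)$. By Lemma S1, every induced cycle is balanced. Therefore $\log\{q(x,y)/q(y,x)\}$ has the form $u(x)-u(y)$, which is detailed balance.

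*(b)* By (a), $m_0$ and $m_1$ are identified. Conversely, let $\mathcal U$ be the set of generators satisfying detailed balance with a fixed $m$. It is convex, and $\mathcal V$ is constant on it by Lemma S2(i). Lemma S3 with $Q'=Q$ gives $Q\sim Q''$ for all $Q''\in\mathcal U$ near $Q$. An identified parameter is thus locally constant on $\mathcal U$ in each argument, and hence constant there.

*(c)* Let $\mathcal U$ be the open set of unbalanced generators. By Lemma S2(ii), $\dim\mathcal V$ is constant on it. Fix $Q\in\mathcal U$ and take $\kappa_1,\dots,\kappa_r$ from Lemma S3.

Each edge $\{x,y\}$ lies on an induced cycle, namely a shortest cycle through it. By Lemma S1, $\mathcal V(Q)$ contains a matrix with $F_{M,Q}(x,y)\ne0$. It also contains $M^{\{x,y\},0}$, for which $F_{M,Q}(x,y)=0$ and $M(x,y)>0$. So $M\mapsto(M(x,y),M(y,x))$ maps $\mathcal V(Q)$ onto $\mathbb R^2$.

Let $M_a$ be the table of $(Q,H_{p_a})$. For each edge, the determinant
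$$M_0(x,y)M_1(y,x)-M_0(y,x)M_1(x,y)$$
is consequently a nonzero polynomial in $(p_0,p_1)$. Choose $p_0,p_1$ so that none of these determinants vanishes and both first coordinates exceed $1-\varepsilon$. Since $\kappa_1=0$, mortality is below $\varepsilon$ for any generator.

Now let $Q_0,Q_1$ be near $Q$, and let $M_a'$ be the table of $(Q_a,H_{p_a})$. For each edge, define $q''(x,y)$ and $q''(y,x)$ by the two linear equations
$$F_{M_a',Q''}(x,y)=F_{M_a',Q_a}(x,y),\qquad a=0,1.$$
The determinant of this system is nonzero. The solution is continuous in $(Q_0,Q_1)$ and equals $Q$ when $Q_0=Q_1=Q$. So $Q''$ lies in $\mathcal U$ and is close to $Q$.

The right sides sum to zero over $y$, by (4). Lemma S2(ii) therefore puts both $M_0'$ and $M_1'$ in $\mathcal V(Q'')$. By Lemma S3, the single generator $Q''$ reproduces the observed law of both arms. Give each patient one QoL path with generator $Q''$, shared by the two treatments, and an independent frailty for each mechanism. This proves the second statement.

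We have also shown that $Q_0\sim Q''\sim Q_1$ for all $Q_0,Q_1$ near $Q$. An identified parameter is thus locally constant on $\mathcal U$ in each argument. In logarithmic coordinates, $\mathcal U$ is the complement of finitely many hyperplanes. It is dense and has finitely many components. With the other argument fixed, a continuous identified parameter therefore takes finitely many values on the connected set $\mathcal Q$. It is constant in each argument, and so constant.

*(d)* Fix $x,y$ and take
$$\kappa_N(s,z)=N^2e^{-Ns}I(z\ne x)+N^2e^{-N(t-s)}I(z\ne y).$$
Almost every path is constant near $0$ and near $t$. Along such a path, $\int_0^t\kappa_N(s,Y_s)\,ds$ tends to zero if $(Y_0,Y_t)=(x,y)$, and to infinity otherwise. So $K_Q^{\kappa_N}(t)$ converges to a matrix whose only nonzero entry is $(x,y)$.

With time-dependent $\kappa$, the span is therefore the space of all matrices, for every $Q$. Lemma S3 gives $Q\sim Q''$ for all $Q''$ near $Q$. Both $\mathcal Q$ and its subset satisfying detailed balance are connected, so an identified parameter is constant on either. $\square$

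### Proof of Theorem 4.1

Drop the index $a$ where possible. Under double integrals write $\Delta u=u(y)-u(x)$. The symmetry of $J$ gives
$$\int u\,\mathcal L\phi=\tfrac12\iint J\,\Delta u\,\Delta\phi.\tag{6}$$
Since $J$ is bounded above and away from zero, $\mathcal L$ is bounded and coercive on the functions with integral zero, and maps them to such functions. So $\phi$ exists and is unique. It is bounded because
$$\phi(x)=\Big\{c(x)+\int J(x,y)\phi(y)\,dy\Big\}\Big/\int J(x,y)\,dy.$$
The function $h$ is bounded because $\nu(x)\ge\int f(x,y)\,dy$. We shall use $f\operatorname{expit}(-\Delta g)=J$.

Consider a smooth submodel with bounded score $S$. Write $S(x,y)$ for the score on $\{R=1\}$ in a given arm. Differentiating the model restriction gives $S(x,y)-S(y,x)=\Delta\dot g$. By (6),
$$E\{R\,\Delta\phi\operatorname{expit}(-\Delta g)S\mid A=a\}=\iint J\,\Delta\phi\,S=\tfrac12\iint J\,\Delta\phi\,\Delta\dot g=\int c\,\dot g.$$
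By randomization, $E(S\mid A,Y_0)$ does not depend on $A$. The term of $D$ involving $h$ is therefore orthogonal to $S$. Thus $E(DS)=\dot\theta$.

It remains to show that $D$ is itself a score. First,
$$E\{R\,\Delta\phi\operatorname{expit}(-\Delta g)\mid A=a,Y_0=x\}=-\mathcal L\phi(x)/\nu(x)=-h(x).$$
So $E(D\mid A,Y_0)=0$. Next, on $\{R=1\}$ in arm $a$,
$$D(x,y)-D(y,x)=(2a-1)e_a^{-1}\Delta(\phi-h).$$
Consider the laws with density $e^{\epsilon D}/E(e^{\epsilon D}\mid A,Y_0)$ relative to the true law. They preserve the law of $(A,Y_0)$, and by the last display their log odds keep the form (3). They form a submodel with score $D$. $\square$

### Proof of Theorem 4.2

Fix a fold and condition on the other folds. The term of $\hat D$ involving $\hat h$ has mean zero by randomization. Put $\bar f(x,y)=f(x,y)+f(y,x)$. Symmetrizing the integral gives
$$E\{R\,\Delta\hat\phi\operatorname{expit}(-\Delta\hat g)\mid A=a\}=\tfrac12\iint\bar f\,\Delta\hat\phi\,\{\operatorname{expit}(\Delta g)-\operatorname{expit}(\Delta\hat g)\}.$$
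We have $\bar f\operatorname{expit}'(\Delta g)=J$, and $\nu$ is bounded away from zero. A Taylor expansion and (6) show that the right side equals
$$\int c\,(g-\hat g)+\tfrac12\iint J\,\Delta(\hat\phi-\phi)\,\Delta(g-\hat g)+O(\|\hat g-g\|^2).$$
The first term cancels the error of the plug-in estimator. The other two are $o_p(n^{-1/2})$ by the Cauchy–Schwarz inequality and the rate condition.

Finally, $\hat D\to D$ in $L_2(P)$ in probability. By Chebyshev's inequality, the centred fold average of $\hat D-D$ is $o_p(n^{-1/2})$. Averaging over folds gives the stated expansion. The central limit theorem gives the normal limit, and the same $L_2(P)$ convergence gives consistency of the variance estimator. $\square$
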